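\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Wish}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dbar}{\bar{\partial}}

\title{Forster Transforms with an Exact Distribution-Free Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

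\begin{abstract}
A Forster transform of a distribution on $\R^d$ is a linear map after which the normalized
points are isotropic. If the map is learned from samples, its error on the underlying
distribution is random. We show that this error can be given a law that does not depend on
the distribution at all. Our map is the $k\times d$ complex matrix that solves $kd-1$ random
homogeneous linear equations, one for each sample. For every distribution that gives no mass to
hyperplanes, the second-moment matrix of the transformed distribution is \emph{exactly} a
normalized Wishart matrix. This is a matrix analogue of the Beta law for order statistics.
For arbitrary distributions, the identity becomes an inequality in the Loewner order, and the
kernel of the solution is a nearly heavy subspace. This gives a Forster decomposition that uses
neither optimization nor uniform convergence. We also prove that no consistent learning rule has
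a better worst-case error exponent. As an application of the underlying identity, we obtain
optimal transport partitions whose cell masses are exactly Dirichlet.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation}

Diakonikolas, Kane and Tzamos~\cite{DKT21} used Forster transforms to learn Massart halfspaces
from a number of examples that is independent of their bit complexity. Their learner needs a
transform of an \emph{unknown} distribution. It computes a transform of a sample by convex
programming, and a VC argument shows that the result is nearly as good for the distribution.
This paper is about that passage from the sample to the distribution.

\paragraph{Forster Transforms from Samples}
It will be convenient to allow maps that are rectangular, complex, and possibly singular.

\begin{definition}[Transformed Second Moment] \label{def:sigma}
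For $Z\in\C^{k\times d}$, let $f_Z(x)=Zx/\|Zx\|_2$ if $Zx\neq0$, and let $f_Z(x)=0$ otherwise.
For a distribution $X$ on $\C^d\setminus\{0\}$ (in particular, on $\R^d\setminus\{0\}$), let
$\Sigma_Z(X)=\E[f_Z(X)f_Z(X)^*]$. An injective $Z$ is an \emph{$\eps$-approximate Forster
transform} of $X$ if the $d$ largest eigenvalues of $\Sigma_Z(X)$ lie in
$[(1-\eps)/d,(1+\eps)/d]$. We say that $X$ is in \emph{general position} if every hyperplane
through the origin has probability zero.
\end{definition}

Arbitrarily accurate transforms of a finite point set exist unless some subspace $V$ is
\emph{heavy}, that is, contains more than a $\dim(V)/d$ fraction of the
points~\cite{Bar98,For02,HKLM20}. Computing the transform of a given finite set has been
studied extensively~\cite{HM13,DKT21,DTK23,DR24,JLT25}.

The statistical side is less understood. For general distributions,
\cite[Proposition~2.4]{DKT21} gives additive error $O(\alpha)$ from $d^2/\alpha^2$ samples, and
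hence an $\eps$-approximate transform from $O(d^4/\eps^2)$ samples. In statistics, the exact
transform of a sample is known as Tyler's M-estimator~\cite{Tyl87}. It has sharp finite-sample
bounds for elliptical distributions~\cite{FM20,LR25}, and further bounds under concentration
assumptions~\cite{RKN22}. Tyler's estimator is often called distribution-free. This refers
only to the elliptical family, whose members all coincide after a linear map and normalization.
Outside that family, even its asymptotic fluctuations depend on the distribution.

\paragraph{Exact Laws in One Dimension}
A Forster transform balances a distribution in every direction, much as a median balances it
between left and right. For the median, one can do better than a VC bound. If $x_{(j)}$ is the
$j$-th smallest of $N$ samples from a real distribution $X$ without atoms, then
$\Pr[X\le x_{(j)}]$ has the law $\mathrm{Beta}(j,N+1-j)$, whatever $X$ is. This fact underlies
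Wilks' tolerance limits~\cite{Wil41}. It has extensions to Tukey's statistically equivalent
blocks~\cite{Tuk47} and to randomly constrained convex programs~\cite{CG08}.

These laws concern the probability of a set, and they come from ranking or counting sample
points. The matrix $\Sigma_Z(X)$, on the other hand, is the mean of a smooth function, and it
changes whenever a little mass is moved. There is no apparent reason why it should obey a law of
this kind. We ask whether it nevertheless can:
\begin{center}
{\em Can a Forster transform be learned so that its error on the distribution\\
has the same law for every distribution in general position?}
\end{center}
We show that it can, and that the rule which achieves this is a single linear system.

\subsection{Our Results and Techniques}

\begin{definition}[Linear Rule] \label{def:rule}
Fix $k\ge d$ and let $N=kd-1$. Draw independent samples $x_1,\dots,x_N$ from $X$ and independent
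standard complex Gaussian vectors $g_1,\dots,g_N\in\C^k$. Output a matrix $Z\in\C^{k\times d}$
chosen uniformly among the solutions with $\|Z\|_F=1$ of
\begin{equation} \label{eq:system}
g_j^*\,Z\,x_j=0\,,\qquad j=1,\dots,N\;.
\end{equation}
\end{definition}

There is one more unknown than there are equations, so a solution always exists. Let
$\Wish(k,d)$ be the \emph{normalized Wishart law}, that is, the law of $GG^*/\|G\|_F^2$ for a
standard complex Gaussian matrix $G\in\C^{k\times d}$. Our main result is the following.

\begin{theorem}[Exact Law] \label{thm:main}
Let $X$ be any distribution on $\C^d\setminus\{0\}$. The output $Z$ of the linear rule can be
coupled with a matrix $W\sim\Wish(k,d)$ so that, almost surely,
$$\Sigma_Z(X)\preceq W\;.$$
Moreover, the following hold almost surely.
\begin{enumerate}[leftmargin=*]
\item If $Z$ is injective, then $\Sigma_Z(X)=W$.
\item If $\ker Z$ has dimension $r\ge1$, then $\Pr[X\in\ker Z]$ is at least the sum of the $r$
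smallest nonzero eigenvalues of $W$.
\end{enumerate}
In particular, if $X$ is in general position, then $Z$ is almost surely injective and
$\Sigma_Z(X)$ has exactly the law $\Wish(k,d)$.
\end{theorem}

We stress that $\Sigma_Z(X)$ is an expectation over the true distribution, and not over the
sample. To our knowledge, no exact distribution-free law was previously known for learning
Forster transforms in any dimension $d\geq2$.

The case $k=d=2$ is already of interest. Lines in $\C^2$ are points of the sphere $S^2$, and
invertible matrices act on them as M\"obius maps. Take any probability measure on $S^2$ without
atoms, draw three points from it, and apply the M\"obius map that sends them to three independent
uniform points. The theorem says that the center of mass of the image measure is uniformly
distributed in the unit ball.

More generally, every fact about Wishart matrices (see Fact~\ref{fact:wishart}) becomes a fact
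about every distribution in general position. Let $\lambda_1\ge\dots\ge\lambda_d$ be the nonzero
eigenvalues of $\Sigma_Z(X)$.
\begin{itemize}[leftmargin=*]
\item The mean squared error is $\E\big[\sum_i(d\lambda_i-1)^2\big]=d(d^2-1)/(N+2)$.
\item For $k=d$, the anti-concentration parameter $d\lambda_d$ is distributed as the minimum of
$N$ independent uniform variables on $[0,1]$.
\item With $N=O(d\,(d+\log(1/\delta))/\eps^2)$ samples, $Z$ is an $\eps$-approximate Forster
transform with probability at least $1-\delta$.
\end{itemize}
For real data, the real matrix $A=(\mathrm{Re}\,Z^*Z)^{1/2}$ is at least as accurate as $Z$
(Proposition~\ref{prop:real}). The exact law itself is a statement about $Z$.

\paragraph{Heavy Subspaces}
The two cases of Theorem~\ref{thm:main} match the two cases of Forster's theorem: the solution
is either a transform, or its kernel is nearly heavy. Recursing on the kernel gives a version of
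\cite[Theorem~1.4]{DKT21} that applies directly to the distribution.

\begin{theorem}[Forster Decomposition by Linear Algebra] \label{thm:decomp}
Let $X$ be any distribution on $\R^d\setminus\{0\}$ and let $\eps,\delta\in(0,1/2]$. There is an
algorithm that draws $O(d^2(d+\log(1/\delta))\log^2(ed)/\eps^2)$ samples, solves at most $d$
systems of the form~\eqref{eq:system}, and with probability at least $1-\delta$ returns a
subspace $V\ne\{0\}$ and an invertible map $A:V\to V$ such that
$\Pr[X\in V]\ge(1-\eps)\dim(V)/d$ and
$$\frac{1-\eps}{\dim(V)}\,I_V\preceq\E\big[f_A(X)f_A(X)^T\mid X\in V\big]
\preceq\frac{1+\eps}{\dim(V)}\,I_V\;.$$
\end{theorem}

These are the two properties that the learner of~\cite{DKT21} requires of its preprocessing
step. As in that work, one obtains a decomposition by repeating the algorithm on the mass outside
$V$. Throughout, we assume exact arithmetic and exact Gaussian variables.

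\paragraph{Optimality}
A law that holds for all distributions cannot adapt to easy ones. We show that, in the worst
case and at the level of error exponents, nothing is lost. A \emph{rule} is any randomized
procedure, efficient or not, that maps $N$ samples to an injective real or complex matrix $Z$
with $d$ columns. Its \emph{spectrum} on $X$ is the vector $\lambda(\Sigma_Z(X))$ of the $d$
largest eigenvalues, which lies in
$\Delta=\{\lambda_1\ge\dots\ge\lambda_d\ge0:\sum_i\lambda_i=1\}$.
A sequence of rules, one for each $N$, is \emph{consistent} if its spectrum tends to
$(1/d,\dots,1/d)$ in probability for every $X$ on $\R^d$ in general position. For
$\lambda\in\Delta$ and $U\subseteq\Delta$, let
$$J(\lambda)=\frac1d\sum_{i=1}^d\log\frac1{d\lambda_i}\,,\qquad
J(U)=\inf_{\lambda\in U}J(\lambda)\;.$$

\begin{theorem}[Optimality] \label{thm:opt}
Let $d\ge2$, and let $X$ range over distributions on $\R^d$ in general position.
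\begin{enumerate}[leftmargin=*]
\item Let $U\subseteq\Delta$ be nonempty and relatively open. For every $X$, the linear rule with
$k=\lfloor(N+1)/d\rfloor$ satisfies
$\lim_N\frac1N\log\Pr[\lambda(\Sigma_Z(X))\in U]=-J(U)$.
For every $\eta>0$, there is an $X$ on which every consistent sequence of rules satisfies
$\liminf_N\frac1N\log\Pr[\lambda(\Sigma_Z(X))\in U]\ge-J(U)-\eta$.
\item Let $k\geq d$. If the spectrum of a rule is distributed as that of $\Wish(k,d)$ for every
$X$, then the rule uses at least $(k-1)(d-1)$ samples.
\end{enumerate}
\end{theorem}

Thus one rule attains the best worst-case exponent for all error criteria $U$ at once, and its
sample size $kd-1$ is optimal for the law $\Wish(k,d)$ up to a factor $1+O(1/d)$. We do not claim
that $d^2$ samples are needed if one only wants constant error with constant probability. For
elliptical distributions, $O(d)$ samples suffice~\cite{LR25}.

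\paragraph{Our Approach}
Consider the potential $F(Z)=\E[\log\|ZX\|_2^2]$ on the projective space of $k\times d$
matrices. The proof rests on the fact that $F$ plays two roles.

First, its second derivatives give the law of $Z$. For fixed samples, the density of the solution
of~\eqref{eq:system} is multilinear in the complex Hessians of the functions
$\log\|Zx_j\|_2^2$. Each sample occurs in exactly one equation, so averaging over the samples
replaces every one of these Hessians by the Hessian of $F$. The sample disappears from the
formula, and the density of $Z$ is a constant times $\det(\partial\dbar F)$. This step is the
reason for using complex coefficients: the Jacobian is then the squared modulus of a
determinant, which can be expanded.

Second, the first derivatives of $F$ under left multiplication give $\Sigma_Z(X)$. In geometric
terms, $Z$ is distributed as the volume form of a K\"ahler metric, and $\Sigma_Z(X)$ is the
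moment map of the \emph{same} metric. When we deform $X$, the changes in these two objects cancel
after an integration by parts. We may therefore deform $F$ to $\log\|Z\|_F^2$, for which the law
is Wishart by definition. In one dimension, this is the familiar cancellation between a density
and its distribution function. Degenerate distributions are handled by perturbing the equations
and passing to the limit.

Both tools are classical, although we prove what we need. The density formula is of Kac--Rice
type~\cite{EK95}. The invariance of the law of a moment map goes back to Moser~\cite{Mos65} and
to Duistermaat and Heckman~\cite{DH82}. Malajovich and Rojas~\cite{MR04} combined root densities
with moment maps to study Gaussian sparse polynomial systems, and the moment map view of scaling
problems is standard~\cite{BFG19}. Linear dependencies among random samples were used to find
heavy subspaces in~\cite{HM13}. The new idea is to spend one sample on each equation, so that the
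unknown distribution itself supplies the metric.

\subsection{Preliminaries}

We write $M^*$ for the conjugate transpose, $\|M\|_2$ and $\|M\|_F$ for the spectral and
Frobenius norms, and $\preceq$ for the Loewner order. Logarithms are natural. All complex
Gaussian vectors $\xi$ are centered and circularly symmetric. The covariance of $\xi$ is
$\E[\xi\xi^*]$, and $\xi$ is \emph{standard} if its covariance is the identity. A scalar complex
Gaussian of variance $q$ has density $1/(\pi q)$ at the origin. We write
$\partial_a=\partial/\partial z_a$ and $\dbar_a=\partial/\partial\bar z_a$, and we denote by
$[z]\in\CP^{n-1}$ the line spanned by a nonzero $z\in\C^n$.

A proper subspace of $\C^d$ meets $\R^d$ in a proper subspace. Hence, for a real distribution,
general position means the same thing over both fields.

\begin{fact} \label{fact:wishart}
Let $k\ge d$ and $W\sim\Wish(k,d)$. Then $W$ has trace $1$ and, almost surely, rank $d$. Its
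nonzero eigenvalues $\lambda\in\Delta$ satisfy the following.
\begin{enumerate}[leftmargin=*]
\item Their density is proportional to
$\prod_i\lambda_i^{k-d}\prod_{i<j}(\lambda_i-\lambda_j)^2$, and
$\E[\sum_i\lambda_i^2]=(k+d)/(kd+1)$.
\item If $k=d\geq 2$, then $\Pr[d\lambda_d\ge s]=(1-s)^{d^2-1}$ for $s\in[0,1]$.
\item There is a universal constant $C_0$ such that, for $\eps,\delta\in(0,1/2]$ and
$k\ge C_0(d+\log(1/\delta))/\eps^2$, we have $\max_i|d\lambda_i-1|\le\eps$ with probability at
least $1-\delta$.
\end{enumerate}
\end{fact}
For the first item, see~\cite{ZS01}. The other two are also standard, and are verified in
Appendix~\ref{app:wishart}.

\section{The Exact Law: Proof of Theorem~\ref{thm:main}} \label{sec:law}

We prove a more general statement, which has simpler notation and which we will use again in
Section~\ref{sec:blocks}.

Let $S$ be a random nonzero positive semidefinite (PSD) matrix in $\C^{n\times n}$, and let
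$N=n-1$. Draw independent copies $S_1,\dots,S_N$ of $S$. Given these, draw independent complex
Gaussian vectors $\xi_j$ with covariance $S_j$. The \emph{random solution} for $S$ is a uniformly
random unit vector $z$ with $\xi_j^*z=0$ for all $j$.

Let $\Y$ be the real vector space of Hermitian matrices that commute with $S$ almost surely. For
$z\ne0$, define a linear functional on $\Y$ by
$$\phi_z(Y)=\E_S\left[\frac{z^*SYz}{z^*Sz}\right]\;,$$
where the ratio is taken to be $0$ if $Sz=0$. Since $Y$ and $S$ commute, the matrix $SY$ is
Hermitian and satisfies $-\|Y\|_2S\preceq SY\preceq\|Y\|_2S$. The ratio is therefore real and at
most $\|Y\|_2$ in absolute value. It is nonnegative if $Y\succeq0$.

We call a random linear functional on $\Y$ \emph{spherical} if it is distributed as
$Y\mapsto u^*Yu$, where $u$ is a uniformly random unit vector in $\C^n$.

\begin{theorem}[General Exact Law] \label{thm:general}
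The random solution $z$ can be coupled with a spherical functional $\Lambda$ so that, almost
surely, $\phi_z(Y)\le\Lambda(Y)$ for all PSD $Y\in\Y$. If $S$ is almost surely positive definite,
then $\phi_z=\Lambda$.
\end{theorem}

The case $n=1$ is trivial, so assume that $N\ge1$. We begin with the case where $S$ is
\emph{well-conditioned}, meaning that $cI\preceq S\preceq c'I$ almost surely for some constants
$c,c'>0$. In this case, the potential
$$F(z)=\E[\log(z^*Sz)]$$
is smooth on $\C^n\setminus\{0\}$, and we can differentiate it under the expectation. Our first
step expresses the law of the random solution in terms of $F$.

\begin{proposition} \label{prop:density}
Let $S$ be well-conditioned. Almost surely, the solutions of $\xi_1^*z=\dots=\xi_N^*z=0$ form a
line spanned by a vector $(w,1)$ with $w\in\C^N$. The density of $w$ is
$$\frac{N!}{\pi^N}\,\det\big(\partial_a\dbar_bF(w,1)\big)_{a,b=1}^N\;.$$
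\end{proposition}

\begin{proof}
First condition on $S_1,\dots,S_N$. Write the row vector $\xi_j^*$ as $(\beta_j,\tau_j)$, where
$\beta_j$ has $N$ entries, and let $p_j$ be its density. Let $B$ be the $N\times N$ matrix with
rows $\beta_j$. It is almost surely invertible, and then $w=-B^{-1}\tau$. For fixed $B$, the
substitution $\tau=-Bw$ has real Jacobian $|\det B|^2$. Expanding both determinants in
$|\det B|^2=\det B\cdot\overline{\det B}$, we find that the conditional density of $w$ is
\begin{equation} \label{eq:expand}
\int|\det B|^2\prod_{j=1}^Np_j(\beta_j,-\beta_jw)\,dB
=\sum_{\sigma,\sigma'}\sgn(\sigma)\,\sgn(\sigma')\prod_{j=1}^NK^{(j)}_{\sigma(j),\sigma'(j)}\;.
\end{equation}
Here $\sigma$ and $\sigma'$ range over the permutations of $\{1,\dots,N\}$, and
$$K^{(j)}_{ab}=\int_{\C^N}\beta_{j,a}\,\overline{\beta_{j,b}}\;p_j(\beta_j,-\beta_jw)\,d\beta_j\;.$$

We now compute $K^{(j)}$. Fix $z=(w,1)$ and let $q=z^*S_jz$. The variable
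$\zeta=\xi_j^*z=\beta_jw+\tau_j$ is complex Gaussian with variance $q$, and
$p_j(\beta,-\beta w)$ is the joint density of $(\beta_j,\zeta)$ at the point $(\beta,0)$. We also
have
$$\E[\beta_{j,a}\overline{\beta_{j,b}}]=(S_j)_{ba}=\partial_a\dbar_bq\,,\qquad
\E[\beta_{j,a}\bar\zeta]=(z^*S_j)_a=\partial_aq\;.$$
By the formula for the conditional covariance of a Gaussian vector,
$$K^{(j)}_{ab}=\frac1{\pi q}\,\E\big[\beta_{j,a}\overline{\beta_{j,b}}\mid\zeta=0\big]
=\frac1{\pi q}\left(\partial_a\dbar_bq-\frac{\partial_aq\,\dbar_bq}{q}\right)
=\frac1\pi\,\partial_a\dbar_b\log q\;.$$

Finally, we average~\eqref{eq:expand} over $S_1,\dots,S_N$. The $j$-th factor of each product
depends only on $S_j$. By independence, we may replace every $K^{(j)}_{ab}$ by its mean
$K_{ab}=\pi^{-1}\partial_a\dbar_bF$. For each fixed $\sigma$, the signed sum over $\sigma'$ then
equals $\det K$. The density is therefore $N!\det K$.
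\end{proof}

The density in Proposition~\ref{prop:density} depends on the law of $S$, and so does the function
$z\mapsto\phi_z$. The next step shows that the two dependencies cancel.

\begin{proposition} \label{prop:invariance}
If $S$ is well-conditioned and $z$ is its random solution, then $\phi_z$ is spherical.
\end{proposition}

\begin{proof}
By the Cram\'er--Wold theorem, it suffices to fix $Y\in\Y$ and show that $\phi_z(Y)$ has the law
of $u^*Yu$. For $t\in[0,1]$, define
$$F_t(z)=(1-t)\log\|z\|_2^2+tF(z)\,,\qquad
\theta_t(z)=(1-t)\,\frac{z^*Yz}{z^*z}+t\,\phi_z(Y)\,,\qquad\psi=F_1-F_0\;.$$
The functions $\theta_t$ and $\psi$ are real, smooth and invariant under scaling, so they are
functions on $\CP^N$. Since $F_t(cz)=F_t(z)+\log|c|^2$, the form $i\partial\dbar F_t$ is the
pullback of a smooth closed $(1,1)$-form $\omega_t$ on $\CP^N$. In the chart $z=(w,1)$, we have
$$\omega_t^N=2^NN!\,\det(\partial_a\dbar_bF_t)_{a,b=1}^N\;dw\;,$$
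where $dw$ is Lebesgue measure. By Proposition~\ref{prop:density}, the law of $[z]$ is
$(\omega_1/2\pi)^N$. The same proposition for $S=I$, together with unitary invariance, shows that
$(\omega_0/2\pi)^N$ is the law of $[u]$. It thus suffices to prove that, for every smooth
$\chi:\R\to\R$, the integral $\int_{\CP^N}\chi(\theta_t)\,\omega_t^N$ does not depend on $t$.

Let $v=\sum_a(Yz)_a\partial_a$. This holomorphic vector field commutes with scaling, so it
descends to $\CP^N$. Since $v(z^*Sz)=z^*SYz$, we have $\theta_t=v(F_t)$ on $\C^n\setminus\{0\}$.
Writing $\iota_v$ for contraction with $v$, we obtain
\begin{equation} \label{eq:three}
\frac{d\theta_t}{dt}=v(\psi)\,,\qquad
\frac{d\omega_t}{dt}=i\partial\dbar\psi\,,\qquad
\iota_v\omega_t=i\dbar\theta_t\;.
\end{equation}
The last identity holds because the coefficients of $v$ are holomorphic, so that
$\sum_a(Yz)_a\partial_a\dbar_bF_t=\dbar_b(v(F_t))$.

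The form $\partial\psi\wedge\omega_t^N$ on $\CP^N$ vanishes, since its degree is $2N+1$.
Contracting it with $v$ gives
\begin{equation} \label{eq:contract}
v(\psi)\,\omega_t^N=iN\,\partial\psi\wedge\dbar\theta_t\wedge\omega_t^{N-1}\;.
\end{equation}
Combining~\eqref{eq:three} and~\eqref{eq:contract}, we get
\begin{align*}
\frac{d}{dt}\big(\chi(\theta_t)\,\omega_t^N\big)
&=iN\big(\chi'(\theta_t)\,\partial\psi\wedge\dbar\theta_t
+\chi(\theta_t)\,\partial\dbar\psi\big)\wedge\omega_t^{N-1}\\
&=-iN\,\dbar\big(\chi(\theta_t)\,\partial\psi\wedge\omega_t^{N-1}\big)\;.
\end{align*}
The form in the last parentheses has type $(N,N-1)$, so $\dbar$ agrees on it with the exterior
derivative. By Stokes' theorem, the right-hand side integrates to zero over the compact manifold
$\CP^N$.
\end{proof}

It remains to remove the conditioning assumption. We do so by perturbing the equations. The
uniform choice among solutions is exactly the choice that a Gaussian perturbation makes in the
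limit.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Dividing $S$ by its trace changes neither $\phi$ nor the law of $z$, so we may assume that
$\tr(S)=1$. Let $\Xi$ be the $N\times n$ matrix with rows $\xi_j^*$, and let $\Gamma$ be an
independent standard complex Gaussian $N\times n$ matrix. For $m\ge1$, let $z_m$ be a unit vector
in the kernel of $\Xi+\Gamma/m$, which is almost surely a line. Up to a phase, $z_m$ is the random
solution for the well-conditioned matrix $S+m^{-2}I$, which has the same space $\Y$. By
Proposition~\ref{prop:invariance}, the functional
$$\Lambda_m(Y)=\E_S\left[\frac{z_m^*SYz_m+m^{-2}z_m^*Yz_m}{z_m^*Sz_m+m^{-2}}\right]$$
is spherical for every $m$.

We claim that $[z_m]$ converges almost surely to the line of a random solution for $S$. Condition
on $\Xi$. Let $L=\ker\Xi$ have dimension $s+1$, and let $P$ be the orthogonal projection onto the
orthogonal complement of the range of $\Xi$. This complement has dimension $s$. Applying $P$ to
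the equation $(\Xi+\Gamma/m)z_m=0$ gives $P\Gamma z_m=0$. Moreover, $\Xi z_m\to0$. So every limit
point of $(z_m)$ lies in $L\cap\ker(P\Gamma)$. In orthonormal bases, the restriction of $P\Gamma$
to $L$ is a standard complex Gaussian $s\times(s+1)$ matrix. Its kernel is almost surely a line,
and this line is uniformly distributed in $L$. Let $z$ be a unit vector on this line with a
uniformly random phase. Then $z$ is a random solution for $S$ and $[z_m]\to[z]$, as claimed.

Now define
$$\Phi_m(Y)=\E_S\left[\mathbf{1}\{Sz\ne0\}\,\frac{z_m^*SYz_m}{z_m^*Sz_m+m^{-2}}\right]\;.$$
For PSD $Y\in\Y$, we have only discarded nonnegative terms, so $\Phi_m(Y)\le\Lambda_m(Y)$. By
bounded convergence, $\Phi_m\to\phi_z$ almost surely.

The triples $(z,\Phi_m,\Lambda_m)$ take values in a fixed compact set. Hence a subsequence
converges in law to some triple $(z',\Phi,\Lambda)$. The pair $(z',\Phi)$ has the law of
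$(z,\phi_z)$, so $\Phi=\phi_{z'}$ almost surely. The functional $\Lambda$ is spherical. The
condition that $\Phi(Y)\le\Lambda(Y)$ for all PSD $Y\in\Y$ is closed, so it holds almost surely in
the limit. This gives the required coupling.

Finally, suppose that $S$ is almost surely positive definite. Then $\phi_z(I)=1=\Lambda(I)$.
Applying the inequality to the PSD matrices $\|Y\|_2I\pm Y$ gives $\phi_z(Y)=\Lambda(Y)$ for all
$Y\in\Y$.
\end{proof}

Our main theorem now follows from a suitable choice of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=kd$, and identify $\C^n$ with $\C^{k\times d}$ under the inner product
$\langle Z',Z\rangle=\tr(Z'^*Z)$. For $x\neq0$, let $S_x$ be the operator $Z\mapsto Zxx^*$. It is
nonzero and PSD, with $\langle Z,S_xZ\rangle=\|Zx\|_2^2$. If $g\in\C^k$ is a standard complex
Gaussian vector, then $\xi=gx^*$ satisfies $\langle\xi,Z\rangle=g^*Zx$, which has variance
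$\|Zx\|_2^2$. Thus $\xi$ has covariance $S_x$, and the output of the linear rule is the random
solution for $S=S_X$.

Left multiplication by a Hermitian matrix $Y\in\C^{k\times k}$ commutes with every $S_x$, and it
is a PSD operator when $Y\succeq0$. On these operators, $\phi_Z(Y)=\tr(Y\Sigma_Z(X))$. The
functional $\Lambda$ of Theorem~\ref{thm:general} restricts to them as $Y\mapsto\tr(YW)$ for a
unique Hermitian matrix $W$. Since $\langle U,YU\rangle=\tr(YUU^*)$, the matrix $W$ has the law of
$UU^*$ for $U$ uniform on the unit sphere of $\C^{k\times d}$. This law is $\Wish(k,d)$. By
Theorem~\ref{thm:general}, $\tr(Y\Sigma_Z(X))\le\tr(YW)$ for all $Y\succeq0$. In other words,
$\Sigma_Z(X)\preceq W$.

If $Z$ is injective, then both matrices have trace $1$, so they are equal. If $\dim\ker Z=r$, then
$\Sigma_Z(X)$ has rank at most $d-r$. By the monotonicity of eigenvalues,
$$1-\Pr[X\in\ker Z]=\tr(\Sigma_Z(X))\le\lambda_1(W)+\dots+\lambda_{d-r}(W)\;,$$
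which is the second item. For $r\ge1$, it shows that the proper subspace $\ker Z$ has positive
probability. This is impossible if $X$ is in general position.
\end{proof}

\section{Forster Decomposition by Linear Algebra: Proof of Theorem~\ref{thm:decomp}}
\label{sec:decomp}

We first observe that passing from $Z$ to a real square matrix does not increase the error.

\begin{proposition} \label{prop:real}
Let $X$ be a distribution on $\R^d\setminus\{0\}$, let $Z\in\C^{k\times d}$ be injective, and let
$A=(\mathrm{Re}\,Z^*Z)^{1/2}$. Then $A$ is invertible, and all eigenvalues of $\Sigma_A(X)$ lie
between $\lambda_d(\Sigma_Z(X))$ and $\lambda_1(\Sigma_Z(X))$.
\end{proposition}

\begin{proof}
For real $x$ we have $\|Ax\|_2=\|Zx\|_2$, so $A$ is invertible. Let $Q=\E[XX^T/\|ZX\|_2^2]$,
which is a real PSD matrix. The $d$ largest eigenvalues of $\Sigma_Z(X)=ZQZ^*$ are the eigenvalues
of $H=Q^{1/2}Z^*ZQ^{1/2}$. The eigenvalues of $\Sigma_A(X)=AQA$ are those of
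$Q^{1/2}A^2Q^{1/2}=(H+\overline H)/2$. The claim follows because $\overline H$ is Hermitian and
has the same eigenvalues as $H$.
\end{proof}

\begin{algorithm}[H]
\caption{Forster Decomposition by Linear Algebra}
\label{alg:decomp}
\begin{algorithmic}[1]
\State Let $\alpha=\eps/(2\log(ed))$ and $k=\lceil C(d+\log(1/\delta))/\alpha^2\rceil$, for a
large universal constant $C$.
\State Set $V\leftarrow\R^d$.
\Loop
\State Let $\ell=\dim(V)$, and identify $V$ with $\R^\ell$ through an orthonormal basis.
\State Draw $4kd$ new samples and keep the first $k\ell-1$ that lie in $V$. If there are too few,
fail.
\State Apply the linear rule to the kept samples to obtain $Z\in\C^{k\times\ell}$.
\If{$Z$ has rank $\ell$} \Return $V$ and $A=(\mathrm{Re}\,Z^*Z)^{1/2}$. \EndIf
\State Set $V\leftarrow\{x\in V:Zx=0\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
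We analyze Algorithm~\ref{alg:decomp}. Since $Z\ne0$, every update decreases $\dim(V)$. So there
are at most $d$ rounds, which use at most $4kd^2$ samples in total. We will maintain the invariant
\begin{equation} \label{eq:invariant}
V\neq\{0\}\qquad\text{and}\qquad\Pr[X\in V]\ge(\dim(V)/d)^{1+2\alpha}\;.
\end{equation}
It holds initially. Since $d^{-2\alpha}\ge e^{-\eps}\ge1-\eps$, it implies that
$\Pr[X\in V]\ge(1-\eps)\dim(V)/d$.

Condition on the history before some round, and assume~\eqref{eq:invariant}. The expected number
of new samples in $V$ is at least $2k\ell$. By the Chernoff bound, there are too few with
probability at most $e^{-k\ell/4}\le\delta/(2d)$. Given that there are enough, the kept samples are
independent draws from $X$ conditioned on $X\in V$. Apply Theorem~\ref{thm:main} to this
conditional distribution to obtain $W\sim\Wish(k,\ell)$. By Fact~\ref{fact:wishart}, except with
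probability $\delta/(2d)$, all nonzero eigenvalues of $W$ lie in
$[(1-\alpha)/\ell,(1+\alpha)/\ell]$. Suppose that neither bad event occurs.

If $Z$ has rank $\ell$, then the output is correct, by the first item of Theorem~\ref{thm:main}
and Proposition~\ref{prop:real}.

Otherwise, let $r\geq 1$ be the complex dimension of $\ker Z$, and let $V'=\{x\in V:Zx=0\}$.
Linearly independent real vectors remain independent over $\C$, so $\dim(V')\le r$. By the second
item of Theorem~\ref{thm:main}, $\Pr[X\in V'\mid X\in V]$ is at least the sum of the $r$ smallest
nonzero eigenvalues of $W$. In particular, it is positive, so $V'\ne\{0\}$. Let
$\rho=\dim(V')/\ell$. The sum of the $\dim(V')$ smallest nonzero eigenvalues is at least
$(1-\alpha)\rho$. Since $\tr(W)=1$, it is also at least $1-(1+\alpha)(1-\rho)$. Therefore,
$$\Pr[X\in V'\mid X\in V]\ge\rho-\alpha\min(\rho,1-\rho)
\ge\rho\,\big(1-2\alpha(1-\rho)\big)\ge\rho^{1+2\alpha}\;.$$
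The last step uses the concavity of $\rho\mapsto\rho^{2\alpha}$. It follows that $V'$
satisfies~\eqref{eq:invariant}. A union bound over the rounds finishes the proof.
\end{proof}

\section{Optimality of the Linear Rule: Proof of Theorem~\ref{thm:opt}} \label{sec:opt}

The lower bound on the exponent is a change-of-measure argument of the kind used for Bahadur
efficiency. For this argument, we need to know that a rule cannot succeed on an already isotropic
distribution without being close to a multiple of an isometry.

\begin{proposition} \label{prop:rigid}
Let $X$ be in general position, with $\Sigma_I(X)=I/d$. There is a constant $c>0$, depending only
on $X$, with the following property. If $Z$ is injective and $Z^*Z$ has eigenvalues
$m_1\ge\dots\ge m_d$, then for all $1\le r<d$,
$$\sum_{i=1}^r\lambda_i(\Sigma_Z(X))\ge\frac rd+c\left(1-\frac{m_{r+1}}{m_r}\right)\;.$$
\end{proposition}

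\begin{proof}
By the polar decomposition, we may assume that $Z=(Z^*Z)^{1/2}$. Let $P$ be the orthogonal
projection onto the span of the top $r$ eigenvectors of $Z$. Let $\kappa=m_r/m_{r+1}\geq 1$ and
$p=\|PX\|_2^2/\|X\|_2^2$. Then
$$\|Pf_Z(X)\|_2^2\ge\frac{\kappa p}{\kappa p+1-p}\ge p+(1-1/\kappa)\,p(1-p)\;.$$
We take expectations. The left-hand side becomes $\tr(P\Sigma_Z(X))$, which is at most the sum of
the $r$ largest eigenvalues of $\Sigma_Z(X)$. On the right-hand side, $\E[p]=r/d$. By general
position, $\E[p(1-p)]>0$ for every orthogonal projection $P\ne0,I$ on $\C^d$. This expectation is
continuous in $P$, and these projections form a compact set. We take $c$ to be its minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $t>0$, let $\nu_{i,t}$ be the law of $\pm e_i+th$, where the sign is uniform and $h$ is an
independent standard Gaussian vector in $\R^d$. This law is in general position. For every fixed
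injective $Z$, we have $\Sigma_Z(\nu_{i,t})\to f_Z(e_i)f_Z(e_i)^*$ as $t\to0$.

\paragraph{Exponent of the Linear Rule}
By Theorem~\ref{thm:main} and Fact~\ref{fact:wishart}, the spectrum lies in $U$ with probability
$$\int_U\Big(\prod_i\lambda_i\Big)^{k-d}d\sigma\Big/
\int_\Delta\Big(\prod_i\lambda_i\Big)^{k-d}d\sigma\;,
\qquad\text{where}\quad d\sigma=\prod_{i<j}(\lambda_i-\lambda_j)^2\,d\lambda\;.$$
The measure $\sigma$ is finite and has full support in $\Delta$, and $U$ is open. Hence the $k$-th
root of this ratio tends to $\sup_U\prod_i(d\lambda_i)=e^{-dJ(U)}$. Since $N/k\to d$, the exponent
is $-J(U)$.

\paragraph{Lower Bound on the Exponent}
Choose $\lambda\in U$ with $J(\lambda)\le J(U)+\eta<\infty$. Define the mixtures
$$X_0=\frac1d\sum_i\nu_{i,t}\,,\qquad X_1=\sum_i\lambda_i\,\nu_{i,t}\;.$$
As $t\to0$, we have $\Sigma_I(X_1)\to\mathrm{diag}(\lambda)$. Fix $t>0$ small enough that
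$\lambda(\Sigma_I(X_1))\in U$. The distribution $X_0$ is invariant under signed permutations of
the coordinates, so $\Sigma_I(X_0)=I/d$. The two mixtures have the same components, so the data
processing inequality gives
$$\mathrm{KL}(X_0\,\|\,X_1)\le\sum_i\frac1d\log\frac{1/d}{\lambda_i}=J(\lambda)\;.$$

Consider a consistent sequence of rules, and the event $\lambda(\Sigma_Z(X_1))\in U$. Let $p_0$
and $p_1$ be its probabilities when the $N$ samples are drawn from $X_0$ and from $X_1$,
respectively. When the samples come from $X_0$, consistency and Proposition~\ref{prop:rigid} imply
that the condition number of $Z^*Z$ tends to $1$ in probability. The vector
$\lambda(\Sigma_Z(X_1))$ is a continuous function of $Z^*Z$ that is invariant under scaling. Hence
$p_0\to1$. Applying data processing again, this time to the indicator of the event, gives
$$NJ(\lambda)\ge p_0\log(1/p_1)-\log2\;.$$
Therefore $\liminf_N\frac1N\log p_1\ge-J(\lambda)\geq -J(U)-\eta$. This proves the first item,
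with $X=X_1$.

\paragraph{Lower Bound on the Sample Size}
Suppose that a rule with $N$ samples has the spectrum of $W\sim\Wish(k,d)$ for every $X$. Let
$\nu$ be the standard Gaussian distribution on $\R^d$. Fix $s\in(0,1/2)$, and let
$X=s\nu+(1-s)\nu_{1,t}$. With probability $s^N$, all samples come from the component $\nu$. Given
this event, the law of $Z$ does not depend on $t$. For every fixed injective $Z$,
$$\lambda_1(\Sigma_Z(X))\ge(1-s)\,\lambda_1(\Sigma_Z(\nu_{1,t}))\longrightarrow1-s
\qquad\text{as }t\to0\;.$$
By Fatou's lemma, it follows that $\Pr[\lambda_1(W)\ge1-2s]\ge s^N$.

On the other hand, $\lambda_1\ge1-2s$ forces $\lambda_2,\dots,\lambda_d\le2s$. In these $d-1$
coordinates, this region has volume $O(s^{d-1})$. On it, the density of
Fact~\ref{fact:wishart} is $O(s^{(d-1)(k-d)+(d-1)(d-2)})$. The implied constants depend only on
$k$ and $d$. Thus $s^N=O(s^{(d-1)(k-1)})$ as $s\to0$, and so $N\ge(k-1)(d-1)$.
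\end{proof}

\section{Application: Statistically Equivalent Blocks from Optimal Transport}
\label{sec:blocks}

In this section, we apply Theorem~\ref{thm:general} to diagonal matrices. This shows that the
Beta law and the Wishart law are instances of one identity, and it yields an exact law for a
standard family of multivariate partitions.

Let $c_1,\dots,c_m$ be real-valued cost functions on the domain of a distribution $X$. Given
offsets $b_1,\dots,b_m$, we assign a point $x$ to the cell $a$ that minimizes $c_a(x)+b_a$. For
linear costs, this is a multiclass linear classifier. For squared distances, it is a power
diagram, which is the form taken by semi-discrete optimal transport maps~\cite{AHA98}. We want to
learn offsets for which the cells have prescribed masses.

\begin{theorem}[Dirichlet Law for Transport Cells] \label{thm:blocks}
Let $k_1,\dots,k_m$ be positive integers with sum $n$, and let $x_1,\dots,x_{n-1}$ be independent
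samples from $X$. Suppose that $c_a(X)-c_{a'}(X)$ has no atoms whenever $a\ne a'$. Let $\opt_a$ be
the minimum total cost of assigning the samples to the cells so that cell $a$ receives $k_a-1$
samples and every other cell $a'$ receives $k_{a'}$ samples. Define
$$R_a=\{x:\ c_a(x)+\opt_a<c_{a'}(x)+\opt_{a'}\ \text{ for all }a'\ne a\}\;.$$
Then $(\Pr[X\in R_1],\dots,\Pr[X\in R_m])$ has exactly the law
$\mathrm{Dirichlet}(k_1,\dots,k_m)$.
\end{theorem}

For $m=2$, $c_1(x)=x$ and $c_2(x)=0$, the cell $R_1$ is $\{x<x_{(k_1)}\}$, and we recover the Beta
law. Tukey's blocks~\cite{Tuk47} also have Dirichlet masses, but they are cut off one at a time in
a chosen order. Here all cells are treated symmetrically. Generalization bounds for learned
offsets, viewed as market prices, appear in~\cite{HMR16}. The cells with all $k_a=1$ have been
used for conformal prediction~\cite{Ndi25}, where their \emph{expected} masses follow from
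exchangeability. Theorem~\ref{thm:blocks} gives the entire joint law.

\begin{proof}
Split the coordinates of $\C^n$ into blocks of sizes $k_1,\dots,k_m$. Let $P_a$ be the projection
onto block $a$, and let $a(l)$ be the block of coordinate $l$. For a positive integer $T$, apply
Theorem~\ref{thm:general} to the positive definite matrix $S=\sum_ae^{-2Tc_a(X)}P_a$. Each $P_a$
commutes with $S$, and $(u^*P_au)_a$ has the law $\mathrm{Dirichlet}(k_1,\dots,k_m)$. Hence, if
$z$ is the random solution, the vector with entries
\begin{equation} \label{eq:soft}
\E_X\left[\frac{e^{-2Tc_a(X)}\|P_az\|_2^2}{\sum_{a'}e^{-2Tc_{a'}(X)}\|P_{a'}z\|_2^2}\right]\,,
\qquad a=1,\dots,m\;,
\end{equation}
has this Dirichlet law for every $T$.

We now let $T\to\infty$. We can realize the system for every $T$ by the $(n-1)\times n$ matrix
with entries $\gamma_{jl}\,e^{-Tc_{a(l)}(x_j)}$, where the $\gamma_{jl}$ are independent standard
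complex Gaussians that do not depend on $T$. The expression~\eqref{eq:soft} is invariant under
scaling $z$. By Cramer's rule, we may therefore take $z_l$ to be, up to sign, the minor that omits
column $l$.

The terms of this minor correspond to the assignments of the samples to the remaining columns, and
an assignment of total cost $c$ carries the factor $e^{-Tc}$. The least such cost is
$\opt_{a(l)}$. So $e^{T\,\opt_{a(l)}}z_l$ converges to a nonempty signed sum of distinct monomials
in the $\gamma_{jl}$, which is almost surely nonzero. It follows that, almost surely,
$$\|P_az\|_2^2=(\kappa_a+o(1))\,e^{-2T\,\opt_a}\qquad\text{for some }\kappa_a>0\;.$$
Thus the integrand in~\eqref{eq:soft} converges to the indicator of $R_a$ at every point $x$ where
the values $c_{a'}(x)+\opt_{a'}$ are distinct. By assumption, this holds for almost every
$x\sim X$. By bounded convergence, the vector~\eqref{eq:soft} tends almost surely to
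$(\Pr[X\in R_a])_a$, which therefore has the same Dirichlet law.
\end{proof}

\appendix

\section*{APPENDIX}

\section{Omitted Details from Fact~\ref{fact:wishart}} \label{app:wishart}

For the second item, let $k=d$ and $s<1$. The map $\lambda_i\mapsto s/d+(1-s)\lambda_i$ is a
bijection from $\Delta$ onto $\{\lambda\in\Delta:d\lambda_d\ge s\}$. It multiplies volume by
$(1-s)^{d-1}$, and it multiplies the density $\prod_{i<j}(\lambda_i-\lambda_j)^2$ by
$(1-s)^{d(d-1)}$. The product of these two factors is $(1-s)^{d^2-1}$.

For the third item, let $G\in\C^{k\times d}$ be a standard complex Gaussian matrix. For a fixed
unit vector $y\in\C^d$, the variable $2\|Gy\|_2^2$ is chi-squared with $2k$ degrees of freedom.
Hence $\big|\|Gy\|_2^2/k-1\big|\le\eps/8$, except with probability $2e^{-k\eps^2/256}$. The unit
sphere of $\C^d$ has a $1/4$-net of size at most $9^{2d}$. The spectral norm of a Hermitian matrix
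is at most twice the largest absolute value of its quadratic form on such a net. So, if $C_0$ is
large enough, then $\|G^*G/k-I\|_2\le\eps/4$ with probability at least $1-\delta$. Each
$d\lambda_i$ is the ratio of an eigenvalue of $G^*G$ to the average eigenvalue. On the above
event, it lies between $(1-\eps/4)/(1+\eps/4)\ge1-\eps$ and $(1+\eps/4)/(1-\eps/4)\le1+\eps$.

\end{document}
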